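# Optimal accuracy and error tolerance for threshold group testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In threshold group testing, between $u$ and $d$ of $n$ items are positive. A pool tests positive if it holds at least $u$ positives, negative if it holds at most $l$, and arbitrarily otherwise. Chen and Fu gave an error-tolerant nonadaptive algorithm whose output has at most $g=u-l-1$ false positives and at most $g$ false negatives. We determine how far deterministic algorithms can improve its worst-case accuracy and error tolerance. The lower bounds come from families of sets that all explain the same outcomes, where earlier arguments used pairs. There are three results:

1. For $n\ge d+2g$, the least total number of misclassified items that can be guaranteed is $\min\{d,2g\}$ if $g\ge3$, and $2g-1$ if $g=1,2$. The lower bound holds for any number of sequential tests.
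2. For fixed $l,u,d$, the least number of nonadaptive tests that meet the guarantee of Chen and Fu under $e$ errors is $(2+o(1))e/\sigma$, as $n\to\infty$ and $e/\log n\to\infty$. Here $\sigma$ is the value of an explicit maximin problem.
3. We give $\sigma$ in closed form when $l=0$ or $d=u$, and within a factor depending only on $g$ in all cases.

*Keywords:* Threshold group testing; Nonadaptive algorithms; Error tolerance; Hadamard matrices

## 1. Introduction

Group testing asks for the positive items in a set $N$ of $n$ items, of which at most $d$ are positive. Any subset of $N$, called a pool, may be tested. In the classic model the outcome tells whether the pool contains a positive. Applications range from blood screening to DNA library screening; see Du and Hwang [9]. Laboratory tests are slow and sometimes wrong. One therefore wants algorithms that are nonadaptive, so that all pools are chosen in advance, and that survive erroneous outcomes.

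Damaschke [7] generalized the model by introducing two thresholds $0\le l<u$. A pool with at least $u$ positives is positive, a pool with at most $l$ positives is negative, and any other pool may have either outcome. The number $g=u-l-1$ is the *gap*. The positive set $P$ is assumed to satisfy $u\le|P|\le d$. Damaschke showed that one can find a set $P'$ with

$$|P'\setminus P|\le g\quad\text{and}\quad|P\setminus P'|\le g,\tag{1}$$

and that two sets related in this way cannot always be told apart.

Chen and Fu [4] achieved (1) nonadaptively in the presence of $e$ erroneous outcomes. Using disjunct matrices, they needed $O((2e+1)\beta^{-1}d\log n)$ tests, where

$$\beta=\frac{u^u(d-l)^{d-l}}{(d+u-l)^{d+u-l}}.$$

Bui, Cheraghchi and Echizen [3] improved the dependence of this bound on $e$. For constant thresholds, Cheraghchi [5] gave designs with $O(d^{g+2}\log d\log(n/d))$ tests that tolerate $\Omega(d\log(n/d))$ errors. He also proved the lower bound $\Omega(d^{g+2}\log_dn+ed^{g+1})$ for designs that distinguish every two sets violating (1). The recent papers [6,11] study a probabilistic setting, whereas our concern is the worst case.

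The impossibility results in [5,7] rest on confusing two sets. An algorithm, however, need not choose between two sets, since it may output a third one lying between them. Two sets that satisfy (1) force only $g$ misclassifications in total, while (1) permits $2g$. Similarly, two sets that differ by up to $2g$ items in each direction admit one output satisfying (1) for both. Exact limits therefore call for larger families of confusable sets.

In this paper we construct such families. We first show that, for $g\ge3$ and $n\ge d+2g$, every deterministic algorithm misclassifies $\min\{d,2g\}$ items in the worst case. Thus either the output of Chen and Fu or the empty set is optimal. For $g=1,2$, exactly one of the $2g$ misclassifications can be saved.

We then find the largest fraction $\sigma/2$ of erroneous outcomes under which (1) can be achieved nonadaptively, for fixed $l,u,d$ and $n\to\infty$. Any smaller fraction can be tolerated with $O(\log n)$ tests, and no larger fraction can be tolerated with any number of tests. For fixed $g$, uniformly in $u$ and $d$,

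$$\frac1\sigma=\begin{cases}\Theta\big(d+u\log(d-u+1)\big)&\text{if }g=0,\\[2pt] \Theta\big(u^{g+1}+d^{g+1}/u^g\big)&\text{if }g\ge1.\end{cases}$$

The matrices of Chen and Fu cannot pass the fraction $\beta/2$. When $g=0$ and $d=2u$, for instance, this is of order $4^{-u}$, while the optimum is of order $1/(u\log u)$. We do not determine the optimal number of tests when $e=O(\log n)$, and we make no attempt at fast decoding.

Several tools are borrowed. Hadamard matrices give the extremal examples for Jung's problem of radius versus diameter in $\ell_1^n$, as shown by Dol'nikov [8]. Our use of Ramsey's theorem follows the work on zero-rate list decoding by Blinovsky [2] and by Alon, Bukh and Polyanskiy [1]. For classic disjunct matrices, bounds on the tolerable fraction of errors go back to D'yachkov, Rykov and Rashad [10]. Random pools of varying density appear in [5] and in the fingerprinting codes of Tardos [13].

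Section 2 fixes the notation. Section 3 determines the optimal accuracy, whose lower bound needs no errors at all. Section 4 determines the optimal error tolerance.

## 2. Preliminaries

All algorithms are deterministic. A *candidate* is a subset of $N$ whose size is between $u$ and $d$. The outcome of a pool $S$ is *wrong* for a candidate $P$ if it is negative and $|S\cap P|\ge u$, or positive and $|S\cap P|\le l$. A candidate is *consistent* if at most $e$ outcomes are wrong for it. The guarantee of an algorithm must hold for every consistent candidate.

A pool *separates* two candidates if it contains at least $u$ items of one and at most $l$ items of the other. Its outcome is then wrong for exactly one of the two.

A nonadaptive algorithm is described by a 0–1 matrix whose columns are the items and whose rows are the pools. Repeated pools count as different tests. The matrix is *$(b,a;z]$-disjunct* if, for all disjoint sets $X,Y$ of items with $|X|=a$ and $|Y|=b$, at least $z$ pools contain $X$ and avoid $Y$.

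The *width* and the *radius* of a family $\mathcal F$ of sets are

$$\max_{A,B\in\mathcal F}|A\setminus B|\qquad\text{and}\qquad\min_C\max_{A\in\mathcal F}|A\triangle C|,$$

where $C$ ranges over all sets. If $\mathcal F$ is the family of consistent candidates, its radius is the least number of misclassifications that any output can guarantee.

**Lemma 2.1.**

(a) *If a family of candidates has width at most $g$, then every pool has an outcome that is wrong for no member.*

(b) *If $n\ge d+u-l$ and the pools form a $(d-l,u;2e+1]$-disjunct matrix, then the consistent candidates form a family of width at most $g$.*

**Proof.** (a) Declare a pool positive exactly when it contains at least $u$ items of some member. It then contains at least $u-g=l+1$ items of every member.

(b) Chen and Fu [4, Lemma 4.1] proved the following for every consistent $P$. Each $u$-subset of $P$ lies in at most $e$ negative pools, and each $u$-set with more than $g$ items outside $P$ lies in more than $e$ negative pools. If $A,B$ were consistent and $|A\setminus B|>g$, a $u$-subset of $A$ with more than $g$ items outside $B$ would have both properties. ■

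## 3. The case without errors

By Lemma 2.1, the optimal accuracy is governed by the largest radius of a family of width at most $g$. Call a family a *tight $(s,g)$-family* if it consists of $s$-subsets of a set of at most $s+2g$ points, has width at most $g$, and has radius at least $s$.

Averaging produces some tight families. Suppose that all members have size $s$, and that each point $j$ lies in a fraction $p_j\le1/2$ of them. The average distance from a set $C$ to a member is then

$$s+\sum_{j\in C}(1-2p_j)\ge s.$$

This gives three examples:

- the family $\{\{1\},\{2\}\}$ is a tight $(1,1)$-family;
- the translates of $\{1,2,4\}$ modulo 7, which meet pairwise in one point, form a tight $(3,2)$-family;
- the translates of $\{1,3,4,5,9\}$ modulo 11, which meet pairwise in two points, form a tight $(5,3)$-family.

The last two are Hadamard designs, and such designs give radius $2g-1$. To reach $2g$ we reverse two rows of a Hadamard matrix.

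**Lemma 3.1.** *Let $g\ge2$, and let $h_0,\dots,h_{4g-1}$ be the rows of a Hadamard matrix in which $h_0$ and the first column consist of 1's. Suppose that $g$ is odd, or that the entrywise product $h_1h_2$ is not a row. Let $A_i$ be the set of columns where $h_i=-1$ if $i=1,2$, and where $h_i=1$ if $i\ge3$. Then $\{A_1,\dots,A_{4g-1}\}$ is a tight $(2g,g)$-family.*

**Proof.** By orthogonality, the sets have size $2g$ and meet pairwise in $g$ points. Suppose that $|A_i\triangle C|<2g$ for all $i\ge1$. Let $x$ be the vector that is $1$ on $C$ and $-1$ on the other columns. Then

$$\langle h_1,x\rangle<0,\qquad\langle h_2,x\rangle<0,\qquad\langle h_i,x\rangle>0\quad(i\ge3).\tag{2}$$

The numbers $\langle h_i,x\rangle$, $i\ge0$, are even. They are congruent modulo 4, because any two rows differ in $2g$ places. If they are multiples of 4, changing one entry of $x$ changes each by $\pm2$ and preserves (2). So we may assume that they are all $2$ modulo 4.

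Put $v=(2,0,\dots,0)-x$ and

$$a_i=\tfrac14\langle h_i,v\rangle=\tfrac14\big(2-\langle h_i,x\rangle\big).$$

The $a_i$ are integers, with $a_1,a_2\ge1$ and $a_i\le0$ for $i\ge3$. By orthogonality,

$$v=\frac1g\sum_ia_ih_i.\tag{3}$$

The first coordinate of (3) gives $\sum_ia_i=gv_1$, where $v_1\in\{1,3\}$. Hence $a_0+a_1+a_2\ge gv_1$. For $i\ne j$, the vector $h_i+h_j$ has $2g$ entries equal to $\pm2$ and no other nonzero entries, so

$$a_i+a_j\le g+\frac{v_1-1}2.\tag{4}$$

If $v_1=3$, adding (4) over the three pairs in $\{0,1,2\}$ gives $6g\le3g+3$, which is false.

Thus $v_1=1$, and $v$ is a $\pm1$ vector. Now $\sum_ia_i=g$ and $\sum_ia_i^2=g^2$. Also $a_0\ge g-a_1-a_2\ge0$ by (4). Since the $a_i$ with $i\ge3$ are all nonpositive,

$$\begin{aligned}0\le\Big(\sum_{i\ge3}a_i\Big)^2-\sum_{i\ge3}a_i^2&=(a_0+a_1+a_2-g)^2-g^2+a_0^2+a_1^2+a_2^2\\&=\sum_{0\le i<j\le2}(a_i+a_j)(a_i+a_j-g).\end{aligned}$$

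Each of the three sums $a_i+a_j$ is positive and at most $g$. Therefore all three equal $g$, and the inequality is an equality.

It follows that $a_0=a_1=a_2=g/2$, so $g$ is even. It also follows that exactly one $a_j$ with $j\ge3$ is nonzero, and that it equals $-g/2$. By (3),

$$v=\tfrac12(h_0+h_1+h_2-h_j).$$

This is a $\pm1$ vector only if $h_j=h_1h_2$, contrary to the hypothesis. ■

Three Hadamard matrices suffice for all $g\ge3$.

**Lemma 3.2.** *A tight $(s,g)$-family exists whenever $g\ge3$ and $g<s\le2g$.*

**Proof.** Hadamard matrices of orders 12 and 20 exist [12]. Normalizing them and applying Lemma 3.1 gives tight $(6,3)$- and $(10,5)$-families.

For order 16, let $\chi_0,\dots,\chi_7$ be the rows of the Sylvester matrix of order 8, so that $\chi_1\chi_2=\chi_3$. Let $\pi$ be the transposition of 3 and 4. The vectors $(\chi_i,\pm\chi_{\pi(i)})$ form a Hadamard matrix. Take $h_i=(\chi_i,\chi_i)$ for $i=0,1,2$. Then $h_1h_2=(\chi_3,\chi_3)$ is not a row, and we obtain a tight $(8,4)$-family.

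Given a tight $(s_1,g_1)$-family and a tight $(s_2,g_2)$-family on disjoint sets of points, form all unions of one member from each. This is a tight $(s_1+s_2,g_1+g_2)$-family, because for any $C$ a farthest member can be chosen in each part independently.

Let $\lambda=s-g$. We add up the following families:

- for $\lambda=1$, one of type $(3,2)$ and $g-2$ of type $(1,1)$;
- for $\lambda=2$, one of type $(5,3)$ and $g-3$ of type $(1,1)$;
- for $\lambda\ge3$, families of types $(6,3)$, $(8,4)$, $(10,5)$ with sum $(2\lambda,\lambda)$, and $g-\lambda$ of type $(1,1)$.

The last choice is possible since every $\lambda\ge3$ is a sum of 3's, 4's and 5's. ■

The two smallest gaps are exceptions.

**Lemma 3.3.** *If $g\in\{1,2\}$, every family of width at most $g$ has radius at most $2g-1$.*

**Proof.** Let $w$ be the largest size of a member. Take new points $z_1,\dots,z_g$, and add $z_1,\dots,z_{w-|B|}$ to each member $B$. All members now have size $w$. The width is still at most $g$, and the radius has not decreased.

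Fix a member $A$. Call its points *left* and all other points *right*. Consider the sets $D=A\triangle B$, where $B$ ranges over the family. Each $D$ has equally many left and right points, at most $g$ of each, and any two of these sets are at distance at most $2g$. It suffices to find $T$ with $|T\triangle D|\le2g-1$ for all $D$, since $A\triangle T$ is then the required center.

Call $D$ *long* if $|D|=2g$. If no set is long, take $T=\emptyset$. If a point $q$ lies in all long sets, take $T=\{q\}$. For $g=1$ the long sets are pairwise intersecting edges of a bipartite graph, so one of these cases occurs.

Now let $g=2$, and suppose that the long sets have no common point. Call $D$ *short* if $|D|=2$. Any two long sets share at least two points, and every short set meets every long set. We need a 3-set $T$ that contains at least two points of each long set and meets each short set.

Each long set consists of a left pair and a right pair. Suppose that all right pairs lie in a 3-set $T$ of right points. If a short set missed $T$, its left point would lie in all long sets. So this $T$ works, and the same argument applies to left pairs.

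In the remaining case there are two disjoint left pairs and two disjoint right pairs, since pairwise intersecting pairs form a star or a triangle. Write a long set as (left pair | right pair), numbering the points on the two sides separately. Long sets with disjoint left pairs have equal right pairs. So we may assume that

$$(12\,|\,13)\quad\text{and}\quad(34\,|\,13)$$

are long sets. Comparison with these two shows that the right pair of every long set meets $13$. It also shows that, unless the right pair equals $13$, the left pair meets both $12$ and $34$. Apply this to two long sets with disjoint right pairs, which must have equal left pairs. After renumbering, they are

$$(13\,|\,12)\quad\text{and}\quad(13\,|\,34).$$

Hence the same two statements hold with left and right exchanged.

Let $Q$ be the 4-set $(13\,|\,13)$. Every long set has at least two points in $Q$. If it has exactly two, then each of its pairs is $14$ or $23$. The long sets of this last kind intersect pairwise, so they all have the same left pair or all have the same right pair. Consequently some $q\in Q$ lies in none of them. The set $T=Q\setminus\{q\}$ contains at least two points of every long set.

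Finally, a short set meets the four displayed long sets. This forces both of its points into $Q$, so it meets $T$. ■

The matching algorithm uses the same tests as Chen and Fu.

**Algorithm 1** (*For optimal accuracy*).

*Tool:* A $(d-l,u;2e+1]$-disjunct matrix.

*Decoding:* List the consistent candidates. Output a set $P'$ that minimizes the largest distance to one of them.

**Theorem 3.4.** *Let $g\ge1$ and $n\ge d+2g$, and put*

$$s=\begin{cases}2g-1&\text{if }g=1,2,\\ \min\{d,2g\}&\text{if }g\ge3.\end{cases}$$

*Algorithm 1 guarantees $|P\triangle P'|\le s$. No deterministic algorithm guarantees $|P\triangle P'|<s$, even if it is sequential, may use any number of tests, knows that $|P|=d$, and receives no erroneous outcome.*

**Proof.** By Lemma 2.1(b), the consistent candidates form a family of width at most $g$. Any member is within distance $2g$ of all the others, and the empty set is within distance $d$ of every member. Together with Lemma 3.3, this proves the upper bound.

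Since $d\ge u\ge g+1$, we have $s\le d$, and $s>g$ when $g\ge3$. A tight $(s,g)$-family exists by Lemma 3.2 or by the initial examples. Add $d-s$ common items to its members, using at most $d+2g$ items in all. Answer every test as in Lemma 2.1(a). Any member may then be the positive set, and some member is at distance at least $s$ from the output. ■

In particular, suppose that $d\ge2g\ge6$ and $n\ge d+2g$. Then every algorithm satisfying (1) sometimes produces $g$ false positives and $g$ false negatives at once.

## 4. The error-tolerant case

We now allow any $g\ge0$. A nonadaptive algorithm is *$e$-tolerant* if it guarantees (1) under at most $e$ errors. Let $t^*(n,e)$ be the least number of tests in such an algorithm.

Define

$$c_k=\min\left\{\binom{k-g}l,\ 2\binom{k-g-1}l\right\}\quad(u\le k<d),\qquad c_d=2\binom{d-g-1}l.$$

For a probability measure $\mu$ on $[0,1]$, put

$$m_k(\mu)=\int p^u(1-p)^{k-l}\,d\mu(p).$$

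The constant that governs error tolerance is

$$\sigma=\sigma(l,u,d)=\max_\mu\ \min_{u\le k\le d}c_k\,m_k(\mu).\tag{5}$$

The maximum exists by compactness, and it is positive. A *$p$-random pool* contains each item independently with probability $p$.

**Lemma 4.1.** *Let $P,Q$ be candidates with $|P\setminus Q|>g$ or $|Q\setminus P|>g$, and let $k=\min\{|P|,|Q|\}$. A $p$-random pool separates them with probability at least $c_kp^u(1-p)^{k-l}$.*

**Proof.** Assume that $|P|\ge|Q|=k$, so that $|P\setminus Q|>g$. Let $\phi(P,Q)$ be the probability that the pool $S$ has $|S\cap P|\ge u$ and $|S\cap Q|\le l$.

If $|P|>k+1$, replace $P$ by a $(k+1)$-subset that still has more than $g$ items outside $Q$. This does not increase $\phi$.

If now $|P\setminus Q|>g+1$, choose $x\in P\setminus Q$ and $y\in Q\setminus P$, and replace $y$ by $x$ in $Q$. This does not increase $\phi$ either. Indeed, condition on all items other than $x,y$. The indicators of the two events become an increasing function $F$ and a decreasing function $G$ of one random bit each. The replacement identifies the two bits, and so changes $\mathbb EF\cdot\mathbb EG$ into $\mathbb E[FG]\le\mathbb EF\cdot\mathbb EG$.

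We may therefore assume that $|P\setminus Q|=g+1$. The event then says that $S$ contains all of $P\setminus Q$, exactly $l$ items of $P\cap Q$, and no item of $Q\setminus P$. Thus

$$\phi(P,Q)=\binom{|P|-g-1}l\,p^u(1-p)^{k-l}.$$

If $|P|=k+1$, then $k<d$ and the coefficient is at least $c_k$. If $|P|=k$, the original pair is separated in the opposite direction with the same probability. This doubles the coefficient, which is again at least $c_k$. ■

**Algorithm 2** (*For optimal error tolerance*).

*Tool:* A matrix in which every two candidates violating (1) are separated by more than $2e$ pools.

*Decoding:* Output any consistent candidate.

Two consistent candidates are separated by at most $2e$ pools, so Algorithm 2 is $e$-tolerant.

**Theorem 4.2.** *For all $l<u\le d\le n$, $e\ge0$ and $0<\delta<1$,*

$$t^*(n,e)\le\left\lceil\frac1\sigma\max\left\{\frac{2e}{1-\delta},\ \frac{5d\ln(n+1)}{\delta^2}\right\}\right\rceil.$$

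**Proof.** Let $t$ be the right-hand side, and let $\mu$ attain (5). Choose $t$ pools independently, each by drawing $p$ from $\mu$ and then taking a $p$-random pool. By Lemma 4.1, each pool separates a given pair violating (1) with probability at least $\sigma$.

By the Chernoff bound, the probability that at most $(1-\delta)\sigma t$ pools separate this pair is at most

$$\exp(-\delta^2\sigma t/2)\le(n+1)^{-5d/2}.$$

There are at most $(n+1)^{2d}$ pairs, and $(1-\delta)\sigma t\ge2e$. Hence some choice of pools is a tool for Algorithm 2. ■

We turn to the lower bound. One poorly separated pair need not defeat an algorithm. The next lemma arranges many pairs so that together they do, while no pool affects more than one of them. An adversary can then spend the whole error budget on each pair.

**Lemma 4.3.** *Let $u\le k\le d$, and let $U$ be a set of $k+g+1$ items. There is a family $\mathcal F$ of candidates contained in $U$, partitioned into couples, with the following properties.*

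(i) *No set $P'$ satisfies (1) for all $P\in\mathcal F$.*

(ii) *If a pool separates two members, then they form a couple, and neither outcome of the pool is wrong for any other member.*

(iii) *For each couple there are $c_k$ subsets of $U$, each of size $u$, such that a pool $S$ separates the couple if and only if $S\cap U$ is one of them.*

**Proof.** Choose $W\subseteq U$ of size $2g+2$ if $c_k=2\binom{k-g-1}l$, and of size $2g+1$ otherwise. The second case occurs only for $k<d$. Put $Z=U\setminus W$. The couples are

$$\{\,Z\cup X,\ Z\cup(W\setminus X)\,\},\qquad X\subseteq W,\quad|X|=g+1.$$

The members have size $k$ in the first case, and size $k$ or $k+1$ in the second. So they are candidates.

For (i), one of $W\cap P'$ and $W\setminus P'$ contains a $(g+1)$-set $X$. If $X\subseteq P'$, then $P'$ has $g+1$ items outside $Z\cup(W\setminus X)$. If $X\cap P'=\emptyset$, then $P'$ misses $g+1$ items of $Z\cup X$.

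For (ii), suppose that $S$ contains at least $u$ items of a member $Z\cup X$ and at most $l$ items of a member $Z\cup Y$. Then $|S\cap(X\setminus Y)|\ge g+1$. Since $|X|\le g+1$ and $|Y|\ge|W|-g-1$, this forces

$$|X|=g+1,\qquad Y=W\setminus X,\qquad S\cap W=X,\qquad|S\cap Z|=l.\tag{6}$$

Thus $S$ determines both $X$ and $Y$. Every other member therefore has more than $l$ and fewer than $u$ items in $S$.

For (iii), note that (6) is also sufficient for separation, and that it gives $|S\cap U|=u$. There are $\binom{|Z|}l$ choices of $S\cap Z$. If $|W|=2g+2$, either member of the couple can play the role of $Z\cup X$. If $|W|=2g+1$, only the larger one can. In both cases the total is $c_k$. ■

All couples must be poorly separated at the same time, so it is not enough to average over the choice of $U$. We use the following standard consequence of Ramsey's theorem.

**Lemma 4.4.** *For every $r$ and $\eta>0$ there is an $n_0$ with the following property. Every 0–1 matrix with at least one row and at least $n_0$ columns has a set $R$ of $r$ columns and a probability measure $\mu$ on $[0,1]$ such that, for all disjoint $X,Y\subseteq R$, the fraction of rows containing $X$ and avoiding $Y$ is within $\eta$ of*

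$$\int p^{|X|}(1-p)^{|Y|}\,d\mu(p).$$

**Proof.** Choose $\theta>0$ and an integer $M\ge r$ with $2^r(\theta+r^2/M)\le\eta$. Let $f(X)$ be the fraction of rows containing $X$, and color each set $X$ of columns by $\lfloor f(X)/\theta\rfloor$. Apply Ramsey's theorem successively to sets of sizes $1,\dots,r$. For large $n_0$ this gives a set $V$ of $M$ columns such that, for each $j\le r$, the values of $f$ on the $j$-subsets of $V$ differ by less than $\theta$.

Let $\mu$ be the distribution of $|S\cap V|/M$ for a uniformly random row $S$. The average of $f$ over the $j$-subsets of $V$ is the probability that $j$ items drawn from $V$ without replacement all lie in $S$. With replacement, this probability is $\int p^j\,d\mu$. The two differ by at most $r^2/M$. Hence

$$\Big|f(X)-\int p^{|X|}\,d\mu\Big|\le\theta+r^2/M\qquad(X\subseteq V,\ |X|\le r).$$

Take any $r$-subset $R$ of $V$, and apply inclusion–exclusion over the subsets of $Y$. ■

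**Theorem 4.5.** *For all $l<u\le d$ and $\delta>0$ there is an $n_0$ such that, for all $n\ge n_0$ and $e\ge0$,*

$$t^*(n,e)>\frac{2e}{\sigma+\delta}.$$

**Proof.** Suppose that an $e$-tolerant algorithm uses $t$ tests, where $(\sigma+\delta)t\le2e$. Apply Lemma 4.4 to its matrix, with $r=d+g+1$ and $\eta=\delta/\max_kc_k$. (If $t=0$, take any $R$ and $\mu$.) By (5), some $k$ has $c_km_k(\mu)\le\sigma$.

Take $U\subseteq R$ of size $k+g+1$, and let $\mathcal F$ be the family of Lemma 4.3. A $u$-subset of $U$ omits $k-l$ items of $U$. By (iii), each couple is therefore separated by at most

$$c_k\big(m_k(\mu)+\eta\big)t\le(\sigma+\delta)t\le2e$$

pools.

If a pool separates no two members, give it an outcome that is wrong for no member. For each couple, split the pools separating it into two groups of size at most $e$. Answer the first group correctly for one member of the couple, and the second group correctly for the other. By (ii), this assigns one outcome to each pool, and at most $e$ outcomes are wrong for each member of $\mathcal F$.

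All members are now consistent. By (i), the output violates (1) for one of them, a contradiction. ■

Theorems 4.2 and 4.5 together give the following.

**Corollary 4.6.** *Fix $l<u\le d$. If $n\to\infty$ and $e/\log n\to\infty$, then*

$$t^*(n,e)=(2+o(1))\,e/\sigma.$$

*Any fixed fraction of errors below $\sigma/2$ can be tolerated with $O(\log n)$ nonadaptive tests. For large $n$, no nonadaptive algorithm tolerates a fixed fraction above $\sigma/2$.*

For comparison, note that $\beta=\max_p p^u(1-p)^{d-l}$. By Lemma 4.4, a $(d-l,u;2e+1]$-disjunct matrix with $t$ rows has $2e+1\le(\beta+o(1))t$ as $n\to\infty$.

As a small example, let $(l,u,d)=(1,2,3)$. Then $\beta=1/16$, $c_2=2$ and $c_3=4$. The point mass at $p=1/2$ gives $\sigma\ge1/4$, and $\sigma\le c_3\beta=1/4$. The limit is thus one wrong outcome in 8, against one in 32 for disjunct matrices.

It remains to evaluate $\sigma$ in general.

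**Theorem 4.7.**

(a) *If $d=u$, then $\sigma=2\beta$.*

(b) *If $l=0$ and $d>u$, then*
$$\sigma=\frac{u^u(d-1)^{d-1}}{(d+u-1)^{d+u-1}}.$$

(c) *For all $l<u\le d$, with implied constants depending only on $g$,*
$$\frac1\sigma=\begin{cases}\Theta\big(d+u\log(d-u+1)\big)&\text{if }g=0,\\[2pt] \Theta\big(u^{g+1}+d^{g+1}/u^g\big)&\text{if }g\ge1.\end{cases}$$

**Proof.** (a) The only term in (5) is $2m_d(\mu)$, whose maximum is $2\beta$.

(b) Here $c_k=1$ for $k<d$, and $c_d=2$. Hence $\sigma\le\max_pp^u(1-p)^{d-1}$, which is the stated value. This maximum is attained at $p=u/(d+u-1)\le1/2$. For the point mass at this $p$, we have $m_k\ge m_{d-1}$ when $k<d$, and $2m_d\ge m_{d-1}$. So equality holds.

(c) We first bound $1/\sigma$ from below. The negative binomial series gives

$$\sum_{k\ge l}\binom{k+g}{u-1}p^u(1-p)^{k-l}\le1.$$

Integrate this against an optimal $\mu$, for which $m_k(\mu)\ge\sigma/c_k$ when $u\le k\le d$. Since $c_k\le2\binom{k-g-1}l$, we obtain

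$$\frac2\sigma\ge\sum_{k=u}^d\lambda_k,\qquad\lambda_k=\frac{\binom{k+g}{u-1}}{\binom{k-g-1}l}=\frac{\prod_{i=-g}^g(k+i)}{\prod_{i=1}^g(l+i)\,\prod_{i=0}^g(k-l-i)}.$$

If $g=0$, then $\lambda_k=k/(k-l)$. The sum is then at least $d$ and at least $u\ln(d-u+1)$.

If $g\ge1$, we use $k-g\ge k/(g+1)$ to get

$$\lambda_k=\Omega\!\left(\frac{k^{2g+1}}{u^g(k-l)^{g+1}}\right).$$

The term $k=u$ is $\Omega(u^{g+1})$. This suffices when $d<2u$. When $d\ge2u$, the terms with $d/2\le k\le d$ also contribute $\Omega(d^{g+1}/u^g)$.

We now bound $1/\sigma$ from above. If $l=0$, then $u=g+1$, and (a) and (b) give $1/\sigma=O(d^{g+1})$, as required. So assume that $l\ge1$. Let $I$ be the interval of all $p$ with

$$\frac1{100\,l}\le\frac{1-p}p\le\frac{100(d-u+1)}l.$$

Let $\mu$ have density $K^{-1}p^{-g-2}(1-p)^{-g-1}$ on $I$, where $K$ is the normalizing constant. Since $c_k\ge\binom{k-g-1}l=\binom{k-u+l}l$,

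$$c_km_k(\mu)\ge\frac1K\binom{k-u+l}l\int_Ip^{l-1}(1-p)^{k-u}\,dp=\frac{\Pr[B\in I]}{lK},$$

where $B$ has the beta distribution with parameters $l$ and $k-u+1$.

The ratio $(1-B)/B$ is distributed as $G_{k-u+1}/G_l$, where the $G_a$ are independent gamma variables of shape $a$ and scale 1. For an integer $a\ge1$, Markov's inequality gives $\Pr[G_a>10a]\le1/10$. Also

$$\Pr[G_a<a/10]\le\frac{(a/10)^a}{a!}\le\frac1{10}.$$

Hence $\Pr[B\in I]\ge(4/5)^2>1/2$, and so $1/\sigma\le2lK$.

Finally, substitute $x=(1-p)/p$ and integrate over the range of $x$ that defines $I$:

$$K=\int\frac{(1+x)^{2g+1}}{x^{g+1}}\,dx\le4^g\int\big(x^{-g-1}+x^g\big)\,dx.$$

Thus $lK=O(d+l\log(d-u+1))$ if $g=0$, and $lK=O(l^{g+1}+d^{g+1}/l^g)$ if $g\ge1$. Since $u/(g+2)\le l<u$, these are the required bounds. ■
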